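Claude

*Autonomous unpublished manuscript*

Research Note

# Guaranteed generation of all facets in incremental polynomial time for bounded-cardinality 0–1 knapsacks and sparse monotone polyhedra

**KEYWORDS:** 0–1 integer programming; Facet; Knapsack problem; Corner polyhedron; Vertex enumeration.

**Abstract.** One facet of a 0–1 knapsack polyhedron can be generated very quickly. We present a method that takes any list of $t$ facets and either generates another facet or proves that the list is complete. It runs in time $(n+t)^{O(k^2)}$, times a polynomial in the input length, for every full-dimensional monotone cone in $\mathbb R^n_+$ whose generators have at most $k$ nonzero entries. Consequently, all facets of a 0–1 knapsack polyhedron can be generated in incremental polynomial time if its minimal solutions have boundedly many ones or boundedly many zeros, or if its integer weights are bounded. So can all vertices of a covering polyhedron with boundedly many nonzeros per row. For integer knapsack polyhedra without upper bounds and for Gomory's corner polyhedra, no cardinality assumption is needed and the exponent is $O(\log^2\Delta)$, where $\Delta$ is the largest weight or the group order. The unrestricted 0–1 case remains open.

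## 1. Introduction

The polyhedral study of the knapsack problem aims at a complete linear description, but its efficient algorithms produce facets of special forms. Balas [1] and Wolsey [2] characterized facets that arise from minimal covers, and Zemel [3] showed how to compute a sequentially lifted cover facet in quadratic time. Kianfar et al. [4] gave a method, linear in the number of variables once the weights are sorted, that produces one facet or fixes variables without needing a cover or a lifting order. Arbitrary facets are much harder to handle: Chen and Zhu [5] proved that recognizing one is $\mathsf D^p$-complete. Hojny et al. [6] survey the special weight structures for which complete descriptions are known. For general integer variables, Berndt et al. [7] list the vertices of the integer hull in time quasi-polynomial in the dimension and the largest weight.

The guarantee in [4] suggests asking for the second facet, the third, and so on, together with a proof that the last one has been reached. We formulate this as follows.

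> **Next Facet.** Given a polyhedron and a list of $t\ge0$ of its facets, return a facet that is not in the list, or report correctly that there is none.

If this takes time polynomial in $t$ and the input length, the facets are said to be generated in *incremental polynomial time*. The whole description is then obtained in time polynomial in the sizes of the input and the output.

General convex hull algorithms do not provide such a guarantee. Avis et al. [8] showed that the main families of them can take superpolynomial time. Polynomial bounds are known for simple and simplicial polytopes [9,10] and for vertex enumeration under bounded branch-width [11]. Khachiyan et al. [12] proved that generating the vertices of an unbounded polyhedron is NP-hard.

The closest results concern the polyhedra $\{y\ge0:Ay\ge\mathbf 1\}$ with a 0–1 matrix $A$. Boros et al. [13] and Elbassioni and Makino [14] generate their vertices in incremental polynomial time for network and totally unimodular matrices, respectively. In these cases every vertex is integral. When $A$ has at most $k$ ones per row, with $k$ fixed, the hypergraph dualization algorithm of Eiter and Gottlob [15] generates the *integral* vertices in incremental polynomial time. To our knowledge, no such bound was known for all vertices, even for $k=3$.

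In this note, we solve Next Facet in polynomial time for all full-dimensional monotone cones whose generators have bounded support (Proposition 1). The nonzero entries are arbitrary positive rationals, and no assumption is made on degeneracy or on the facet coefficients. This extends the bounded-rank result of [15] from the integral vertices to all vertices (Corollary 1). It gives incremental polynomial time for 0–1 knapsacks of bounded cardinality or bounded integer weights (Proposition 2). It also gives incremental quasi-polynomial time for integer knapsacks without upper bounds and for corner polyhedra, when the weights or the group order are polynomially bounded (Proposition 3).

The method uses three earlier ideas. Combining $k+1$ objects so that every set of size $k$ misses one of them underlies the conformality criterion for hypergraphs [16] and the algorithm in [15]. Passing to a minimal coordinate face on which a relaxation fails follows Padberg [17]. Obtaining a new facet from a point of the current relaxation follows Bremner et al. [10]. The new step is a rank argument. It shows that if an incomplete list is correct on all small coordinate faces, then a cut can be built from fewer than $k(k+1)$ known inequalities, with multipliers determined by equally few coordinates.

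## 2. Facet generation method

Let

$$X=\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^n a_jx_j\ge b\Big\},\tag{1}$$

where $n\ge2$, the data are positive integers, and $a_1\le\dots\le a_n$. After fixing the variables that equal one in every solution, we may assume that $b\le a_1+\dots+a_{n-1}$. Then $\operatorname{conv}(X)$ is full dimensional. As in [4], let $k_1$ be the least number of smallest weights whose sum reaches $b$, and let $k_2$ be the least number of largest weights whose sum reaches $b$. Every minimal point of $X$ has between $k_2$ and $k_1$ ones. In the equivalent packing form, with variables $\bar x_j=1-x_j$, the largest number of items that fit in the knapsack is $n-k_2$.

We describe the method for cones first, and then apply it to the tangent cones of $\operatorname{conv}(X)$.

We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, and $\ell x$ for a scalar product. Facets are represented by coprime integer coefficients. All running times omit a factor polynomial in the input length, whose degree is an absolute constant. We use the Farkas and Carathéodory theorems, and the fact that an optimal vertex of a linear program over a polytope can be found in polynomial time [18].

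### 2.1. Sparse monotone cones

Call a cone $C\subseteq\mathbb R^n_+$ *monotone* if $[n]$ has a partition into sets $U$ and $D$ such that

$$e_j\in C\quad(j\in U),\qquad\qquad x-x_je_j\in C\quad(x\in C,\ j\in D).\tag{2}$$

Thus, the coordinates in $U$ can be raised, and those in $D$ can be lowered to zero.

Let $C$ be full dimensional and monotone, and let it be given by a finite set $G$ of rational generators, each with at most $k$ nonzero entries. Suppose that $t$ facets $\ell x\ge0$ have been listed. Let $L$ consist of their normals together with $e_1,\dots,e_n$, and put

$$Q=\{x:\ \ell x\ge0\text{ for all }\ell\in L\}\supseteq C.$$

For $M\subseteq[n]$, let $\mathbb R^M$ be the subspace of vectors supported in $M$. Put $C_M=C\cap\mathbb R^M$ and $Q_M=Q\cap\mathbb R^M$. Since the generators are nonnegative, $C_M$ is generated by $G\cap\mathbb R^M$.

The method searches for a point of $Q\setminus C$ as follows.

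**Step 0.** If some inequality $x_j\ge0$ is an unlisted facet, return it. Otherwise, the list is complete exactly when $Q=C$.

**Step 1.** For every $M$ with $|M|\le k$, compute the extreme rays of $Q_M$. If one of them contains a point $x\notin C$, go to Step 3.

**Step 2.** Try every choice of:

- distinct indices $j_0,\dots,j_k\in[n]$;
- subsets $L_0,\dots,L_k$ of $L$ whose total size $s=\sum_i|L_i|$ satisfies $1\le s<k(k+1)$;
- $s-1$ triples $(i,i',j)$ with $0\le i<i'\le k$ and $j\in[n]$.

Introduce $s$ unknowns $\mu_{i\ell}$, one for each $i$ and each $\ell\in L_i$, and put

$$\sigma^i(\mu)=\sum_{\ell\in L_i}\mu_{i\ell}\,\ell .$$

Impose $\sum_{i,\ell}\mu_{i\ell}=1$ and, for each chosen triple, the equation

$$\sigma^i(\mu)_j=\sigma^{i'}(\mu)_j.\tag{3}$$

If this system has a unique solution $\mu$, and $\mu\ge0$, define $\tau\in\mathbb R^n$ by

$$\tau_j=\max\{\sigma^i(\mu)_j:\ 0\le i\le k,\ j_i\ne j\}.\tag{4}$$

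Test by linear programming whether some $x\in Q$ satisfies $\tau x\le-1$. If so, go to Step 3. If no choice succeeds, report that the list is complete and stop.

**Step 3.** For the point $x$ that was found, return an optimal vertex $\pi$ of

$$\min\Big\{\pi x:\ \pi g\ge0\ \ (g\in G),\ \ \sum_{g\in G}\pi g=1\Big\}.\tag{5}$$

**Proposition 1.** *Let $C\subseteq\mathbb R^n_+$ be a full-dimensional monotone cone, given by rational generators with at most $k$ nonzero entries each. The method solves Next Facet for $C$ in time $(n+t)^{O(k^2)}$.*

**Proof.** *Running time.* We may assume $1\le k\le n$. Step 0 consists of $n$ rank computations. An extreme ray of $Q_M$ is determined by $|M|-1$ members of $L$, so Step 1 examines $(n+t)^{O(k)}$ rays. Step 2 examines $(n+t)^{O(k^2)}$ choices. Each ray or choice requires a linear system and a linear program, of size polynomial in $t$ and the input length.

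*A returned inequality is a new facet.* We first show that every vector $\tau$ from Eq. (4) is nonnegative on $C$. A generator $g$ has at most $k$ nonzero entries, so $g_{j_i}=0$ for some $i$. For this $i$, we have $\tau_j\ge\sigma^i(\mu)_j$ throughout the support of $g$. Since $g\ge0$ and $\mu\ge0$,

$$\tau g\ge\sigma^i(\mu)g\ge0 .$$

Hence Step 3 is reached only with a point $x\in Q\setminus C$.

Because $C$ is pointed and full dimensional, the feasible region of Problem (5) is a polytope whose vertices are the normalized facet normals of $C$. Since $x\notin C$, the optimal value is negative. The returned facet is therefore violated by $x$, whereas all listed facets are satisfied.

It remains to prove that the method reaches Step 3 whenever $Q\ne C$. Choose $x^*\in Q\setminus C$ with inclusion-minimal support $M$, and put $m=|M|$. If $m\le k$, Step 1 succeeds. Assume therefore that $m\ge k+1$. By minimality,

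$$Q_{M\setminus\{j\}}=C_{M\setminus\{j\}}\qquad(j\in M).\tag{6}$$

*A separating inequality on $M$.* We claim that there are $\pi\in\mathbb R^M$ and a set $B\subseteq G\cap\mathbb R^M$ of $m-1$ linearly independent generators such that

$$\pi x\ge0\ \ (x\in C_M),\qquad \pi x^*<0,\qquad \pi g=0\ \ (g\in B).\tag{7}$$

Let $j\in D$. A facet $\ell x\ge0$ other than $x_j\ge0$ contains a point $x$ with $x_j>0$. By Condition (2),

$$0\le\ell(x-x_je_j)=-\ell_jx_j,$$

so $\ell_j\le0$. It follows that $Q$, like $C$, is closed under setting coordinate $j$ to zero.

Let $Z$ be the set of coordinates in $M$ that vanish on all of $C_M$. Condition (2) gives $Z\subseteq D$, and it shows that $e_j$ lies in the linear span of $C_M$ for every $j\in M\setminus Z$. This span is therefore $\mathbb R^{M\setminus Z}$.

If $Z$ contained distinct indices $j$ and $j'$, then $x^*-x^*_je_j$ would belong to $Q_M$ and have a positive coordinate $j'$. It would lie outside $C$, contrary to the minimality of $M$. Thus $|Z|\le1$. If $Z=\{j\}$, take $\pi=-e_j$. If $Z$ is empty, then $C_M$ is full dimensional in $\mathbb R^M$, and we take a facet of $C_M$ violated by $x^*$. In both cases, the generators in $\mathbb R^M$ on which $\pi$ vanishes span a space of dimension $m-1$. This proves the claim.

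*Few known inequalities are needed.* The vectors in $B$ have at most $k(m-1)$ nonzero entries in total. Let $j_0,\dots,j_k$ be the $k+1$ coordinates of $M$ that occur in the fewest supports of vectors in $B$. Let $d_i$ be the number of vectors in $B$ that are nonzero at $j_i$. Averaging gives

$$\sum_{i=0}^k d_i\le(k+1)\frac{k(m-1)}{m}<k(k+1).\tag{8}$$

Put $M_i=M\setminus\{j_i\}$. By (6) and (7), $\pi$ is nonnegative on $Q_{M_i}$. The Farkas and Carathéodory theorems give a possibly empty set $L_i\subseteq L$ and numbers $\lambda_{i\ell}>0$ such that

$$\pi|_{M_i}=\sum_{\ell\in L_i}\lambda_{i\ell}\,\ell|_{M_i},\tag{9}$$

where the restrictions $\ell|_{M_i}$, $\ell\in L_i$, are linearly independent.

Apply Eq. (9) to a vector $g\in B$ with $g_{j_i}=0$. The left side is zero, and every term on the right is nonnegative. Hence

$$\ell g=0\qquad(\ell\in L_i,\ g\in B,\ g_{j_i}=0).\tag{10}$$

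There are $m-1-d_i$ such vectors $g$. They are linearly independent in $\mathbb R^{M_i}$, which has dimension $m-1$. The linear forms on $\mathbb R^{M_i}$ that vanish on them form a space of dimension $d_i$, so $|L_i|\le d_i$.

By Inequality (8), the total size $s=\sum_i|L_i|$ is less than $k(k+1)$. Also $s\ge1$, because $\pi\ne0$ and the sets $M_i$ cover $M$. Scale $\pi$ and $\lambda$ so that $\sum_{i,\ell}\lambda_{i\ell}=1$.

*Step 2 recovers the multipliers.* Consider the homogeneous system formed by Eq. (3) for all $i<i'$ and all $j\in M_i\cap M_{i'}$. By Eq. (9), $\lambda$ solves it.

Let $\mu$ be any real solution. The restrictions $\sigma^i(\mu)|_{M_i}$ agree on their overlaps, so they are restrictions of a single vector $\pi'\in\mathbb R^M$. Each $g\in B$ has $g_{j_i}=0$ for some $i$, and Eq. (10) then gives

$$\pi'g=\sigma^i(\mu)g=0 .$$

Since $B$ has rank $m-1$, it follows that $\pi'=c\pi$ for some scalar $c$. The linear independence in Eq. (9) now gives $\mu=c\lambda$.

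The homogeneous system thus has rank $s-1$. Any $s-1$ independent equations from it, together with $\sum_{i,\ell}\mu_{i\ell}=1$, have the unique solution $\lambda$. These equations, the indices $j_i$ and the sets $L_i$ form one of the choices in Step 2.

For this choice and any $j\in M$, every term in the maximum in Eq. (4) equals $\pi_j$. Therefore $\tau x^*=\pi x^*<0$. A positive multiple of $x^*$ passes the test in Step 2, and the method reaches Step 3. $\square$

The method never has to find the set $M$, for which there are exponentially many possibilities. Eq. (4) reproduces $\pi$ on $M$ and supplies valid coefficients on all other coordinates.

**Corollary 1.**

*(a) Let $P\subseteq\mathbb R^n_+$ be either a full-dimensional polytope closed under decreasing coordinates within $\mathbb R^n_+$, or a nonempty polyhedron with $P+\mathbb R^n_+=P$. Suppose that the input is a finite rational set $V\subseteq P$ containing all vertices, and that each point of $V$ has at most $k$ nonzero entries. Then Next Facet for $P$ is solvable in time $(n+t)^{O(k^2)}$.*

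*(b) Let $Y=\{y\in\mathbb R^n_+:Ay\ge c\}$, where $A$ and $c$ are nonnegative and rational, and $A$ has at most $k$ nonzeros per row. Given $t$ vertices of $Y$, one can find another vertex, or establish that there is none, in time $(n+t)^{O(k^2)}$.*

**Proof.** (a) Take the cone generated by the vectors $(v,1)$, $v\in V$, together with the vectors $(e_j,0)$ in the second case. It is full dimensional, and its generators have at most $k+1$ nonzero entries. It is monotone, with $U=\{n+1\}$ in the first case and $U=[n]$ in the second. Its facets are those of $P$, together with $x_{n+1}\ge0$ in the second case. Apply Proposition 1.

(b) The case $c=0$ is trivial. Otherwise, the rows $(A_i,c_i)$ and the vectors $(e_j,0)$ generate a full-dimensional monotone cone with $U=[n]$. Its facet normals span the extreme rays of

$$\{(y,-y_0):\ y\ge0,\ Ay\ge y_0c\}.$$

The extreme rays with $y_0>0$ correspond to the vertices of $Y$. The part with $y_0\le0$ is an orthant, so there are at most $n+1$ other extreme rays. Hence at most $n+2$ applications of Proposition 1 suffice. $\square$

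Part (a) covers every 0–1 packing program whose solutions have at most $k$ ones, with any number of constraints. An example is the stable set polytope of a graph with stability number at most $k$.

### 2.2. The 0–1 knapsack polyhedron

The points of $X$ need not be sparse, so we apply the method to their differences. For $v\in X$, define the affine map $u$ by $u(x)_j=x_j$ if $v_j=0$, and $u(x)_j=1-x_j$ if $v_j=1$. Put

$$C_v=\operatorname{cone}\{u(x):x\in X\}\subseteq\mathbb R^n_+ .$$

This is the tangent cone of $\operatorname{conv}(X)$ at $v$, with some coordinates reflected. It is full dimensional, and its facets correspond to the facets of $\operatorname{conv}(X)$ that contain $v$.

The cone $C_v$ is monotone. If $v_j=0$, then $e_j=u(v+e_j)\in C_v$. If $v_j=1$, then setting $u(x)_j$ to zero amounts to setting $x_j$ to one, which preserves feasibility.

We therefore need a small set of points $v$ that meets a missing facet, and sparse generators for their cones.

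**Proposition 2.** *Let $X$ be as in Eq. (1), with positive integer data and full-dimensional convex hull, and let*

$$k=\min\{k_1,\ n-k_2,\ a_n\}.$$

*Next Facet for $\operatorname{conv}(X)$ is solvable in time $(n+t)^{O(k^2)}$. In particular, for fixed $k$, all facets can be generated in incremental polynomial time.*

**Proof.** Let $G_v$ consist of the vectors $u(x)$ for which $x\in X$ differs from $v$ in at most $2k$ coordinates. This set can be listed in time $n^{O(k)}$.

In each of the two cases below, we either find a new facet directly or list, in time $n^{O(k)}$, a set $V\subseteq X$ with these properties:

1. If a facet is missing, then some missing facet contains a point of $V$.
2. For every $v\in V$, the set $G_v$ generates $C_v$.

It then suffices to apply Proposition 1 to each $C_v$, $v\in V$, using the listed facets that contain $v$.

*Case 1: $k=k_1$ or $k=n-k_2$.* Each bound $x_j\le1$ is a facet, because $X$ contains $\mathbf 1$ and all points $\mathbf 1-e_i$. Return such a bound if it is unlisted. Otherwise, let $V$ be the set of minimal points of $X$. They all have at most $k$ ones, or they all have at most $k$ zeros. Thus they can be listed in time $n^{O(k)}$, and any two differ in at most $2k$ coordinates.

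Let $\pi x\ge\pi_0$ be a facet that is not an upper bound. For each $j$, it contains a point of $X$ with $x_j=0$. Raising this coordinate preserves feasibility, so $\pi_j\ge0$. A minimal solution below a tight solution is therefore also tight. This proves the first property.

For the second, let $v\in V$ and $x\in X$, and choose $v'\in V$ with $v'\le x$. Obtain $x'$ from $x$ by setting to zero all coordinates where $v_j=v'_j=0$. Then $x'\ge v'$, so $x'\in X$. Moreover, $x'$ agrees with $v$ wherever $v'$ does, so $u(x')\in G_v$. The difference $u(x)-u(x')$ is a sum of vectors $e_j$ with $v_j=0$, and these also belong to $G_v$.

*Case 2: $k=a_n$.* Exchanging two variables of equal weight maps facets to facets. If such an exchange maps a listed facet to an unlisted one, return the latter. Otherwise, the set of missing facets is invariant under all permutations within groups of equal weight.

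Let $V$ consist of the solutions in which the ones precede the zeros within each group. There are at most $k$ groups, so there are at most $(n+1)^k$ candidates. Every solution can be permuted into $V$, which proves the first property.

For the second, we use a classical partial-sum argument; see Lambert [19]. Let $x\in X$ differ from $v$ on a set $I$ with $|I|>2k$. Put $w_j=a_j(x_j-v_j)$ and $w(J)=\sum_{j\in J}w_j$. We claim that some nonempty proper subset $J\subset I$ has $w(J)$ in the closed interval between $0$ and $w(I)$.

By symmetry of signs, assume $w(I)\ge0$. If $w(I)\ge k$, a single positive term suffices. Otherwise, order the terms by taking a positive one when the current sum is at most zero, and a negative one when the current sum is positive. When the required sign is unavailable, append the remaining terms. These all have one sign, so they move the sum monotonically to $w(I)$. Every partial sum therefore lies in $\{-k+1,\dots,k\}$. Two of the $|I|>2k$ nonempty partial sums coincide, and the terms between them form a nonempty proper subset with sum zero. This proves the claim.

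The number $w(I\setminus J)$ also lies between $0$ and $w(I)$. Flip the coordinates of $v$ in $J$ to obtain $x'$, and those in $I\setminus J$ to obtain $x''$. Both points have weight between $av$ and $ax$, so both belong to $X$. Since $u(x)=u(x')+u(x'')$, induction on $|I|$ shows that $G_v$ generates $C_v$. $\square$

**Example.** Bounded cardinality does not force simple facets. Take four items for each offset $w\in\{0,\pm1,\pm2,\pm4,\dots,\pm2^p\}$. Give an item with offset $w_j$ the weight $H+w_j$, where $H=2^{p+3}$, and use the packing capacity $3H$. Every pair fits, a triple fits exactly when its offsets have nonpositive sum, and no four items fit. Thus $n-k_2=3$, and

$$\sum_j(2^{p+1}+w_j)\,\bar x_j\le3\cdot2^{p+1}\tag{11}$$

is valid. It is tight for the offset patterns $(0,0,0)$, $(w,-w,0)$, $(w,w,-2w)$ and $(2^p,2^p)$.

Consider any equation satisfied by these tight points, and call its right-hand side $3\nu$. Exchanging copies shows that its coefficients depend only on the offset. Write them as $\nu+f(w)$. The triples give $f(0)=0$, $f(-w)=-f(w)$ and $f(2w)=2f(w)$, and the pair gives $\nu=2^{p+1}f(1)$. The equation is therefore unique up to scaling, so Inequality (11) is a facet. It has $\Theta(n)$ distinct coefficients, which have no common divisor and are of size $2^{\Theta(n)}$. Proposition 2 generates facets of this kind along with all others.

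### 2.3. Integer knapsack and corner polyhedra

For integer variables without upper bounds, the vertices are automatically sparse. The counting argument for this is due to Gomory [20] and to Eisenbrand and Shmonin [21]. We combine it with Corollary 1.

**Proposition 3.** *Let $n,\Delta\ge2$. Next Facet is solvable in time $(n+t)^{O(\log^2\Delta)}$ for the convex hull of each of the following sets:*

*(a) $\{x\in\mathbb Z^n_+:ax\ge b\}$ and $\{x\in\mathbb Z^n_+:ax\le b\}$, where $a\in\{1,\dots,\Delta\}^n$ and $b$ is any positive integer, with $b\ge\max_ja_j$ for the second set;*

*(b) any nonempty set $\{x\in\mathbb Z^n_+:\sum_jx_j\gamma_j=\gamma_0\}$, where $\gamma_0,\dots,\gamma_n$ belong to an abelian group of order $\Delta$, given as a product of cyclic groups.*

**Proof.** The packing hull in (a) is a full-dimensional polytope closed under decreasing coordinates. The other hulls are polyhedra with recession cone $\mathbb R^n_+$, since adding $\Delta e_j$ preserves feasibility. Each is therefore of a type covered by Corollary 1(a).

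Let $v$ be a vertex with support $S$. Suppose that distinct subsets $I,J\subseteq S$ had the same weight in (a), or the same group sum in (b). Then both points $v\pm(\mathbf 1_I-\mathbf 1_J)$ would be feasible, which is impossible. Hence $2^{|S|}\le|S|\Delta+1$ in (a), and $2^{|S|}\le\Delta$ in (b). In both cases $|S|\le k$, where $k=\max\{5,\lceil2\log_2\Delta\rceil\}$.

It remains to list a small set that contains the vertices. In (b), every coordinate of $v$ is less than $\Delta$, since otherwise both points $v\pm\Delta e_j$ would be feasible.

In (a), at most one coordinate is $\Delta$ or more. Indeed, if $v_i,v_j\ge\Delta$ with $i\ne j$, then both points $v\pm(a_je_i-a_ie_j)$ are feasible. Such an exceptional coordinate $v_j$ is determined by the others. Since $v+e_j$ and $v-e_j$ cannot both be feasible, it is the least feasible value in the covering case and the greatest feasible value in the packing case.

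We can thus list $(n\Delta)^{O(k)}$ feasible points, each with at most $k$ nonzero entries, that include all vertices. Since $\Delta\le2^k$, this number is $n^{O(k^2)}$. Corollary 1(a) gives the stated bound. $\square$

## 3. Conclusion

The guarantee of one facet in [4] extends to every facet, with a test of completeness, in incremental polynomial time whenever one of $k_1$, $n-k_2$ and the largest integer weight is bounded. The method relies only on monotonicity and on sparse generators. For this reason it also generates all vertices of covering polyhedra with boundedly many nonzeros per row. It generates all facets of integer knapsack polyhedra without upper bounds, and of corner polyhedra, in incremental quasi-polynomial time when the weights or the group order are polynomially bounded.

These are complexity results, and the exhaustive search in Step 2 is not intended for use inside a solver. Two questions remain open here. One is whether the exponent $O(k^2)$ can be reduced to $O(k)$. The other is whether Next Facet can be solved in polynomial or quasi-polynomial time for every 0–1 knapsack polyhedron, whose tangent cones may have no sparse generating set.
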